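\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The sharp condition number of a banded algorithm for the Helmholtz--Hodge decomposition on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Molina and Slevinsky for the Helmholtz--Hodge decomposition solves a banded least-squares system for each order $1\le m<N$, where $N$ is the truncation degree. We determine the $2$-norm condition numbers of these systems as $N\to\infty$ with relative error $\OO(1/N)$, uniformly in $m$. We also give explicit upper bounds that hold for all sizes and are asymptotically attained, and we prove the estimate that Molina and Slevinsky conjectured for $m=1$.
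\end{abstract}

\section{The Helmholtz--Hodge decomposition}

A smooth vector field tangent to the unit sphere is described either by its two angular components or by a spheroidal and a toroidal potential,
\begin{equation}\label{eq:HHD}
V^\theta\bs{e_\theta}+V^\varphi\bs{e_\varphi}=\nabla V^s+\bs{e_r}\times\nabla V^t.
\end{equation}
Passing from the first description to the second is the Helmholtz--Hodge decomposition (HHD)~\cite{Bhatia}. It may be computed from two Poisson equations or with vector or spin-weighted spherical harmonics~\cite{FaVeST,Vasil}. Molina and Slevinsky~\cite{MS} instead use recurrences from~\cite{Swarztrauber} to turn Eq.~\eqref{eq:HHD} into one banded least-squares problem for each order $m$. At truncation degree $N$, the total cost is $\OO(N^2)$.

The problem of order $m\ge1$ has the same condition number as a triangular matrix $R\in\R^{n\times n}$, where $n=N-m$. The best bounds that we know for it are the original ones.

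\begin{theorem}[Molina and Slevinsky {\cite[Theorem 4.1]{MS}}]\label{theorem:MS}
For $n\ge1$,
\begin{equation}
\kappa_2(R)\le 4e^{1+\frac{7\pi^2}{8}}(n+\tfrac52)(2+\log n)\quad(m=1),\qquad
\kappa_2(R)\le\frac{n+m+\frac32}{m-\frac32}\quad(m\ge2).
\end{equation}
\end{theorem}

This leaves three matters open. Firstly, the constant for $m=1$ exceeds $6\times10^4$, whereas computations led the same authors to conjecture that $\frac2\pi\log(n+\frac52)$ is an accurate underestimate of $\norm{R^{-1}}_2$~\cite[Remark A.3]{MS}. Secondly, the best constants for $m\ge2$ are not identified. Finally, there are no lower bounds, so the true dependence on $m$ and $N$ is undetermined.

We settle all three. Theorem~\ref{theorem:explicit} proves the conjecture, replaces the leading constant for $m=1$ by $2/\pi$, and replaces $m-\frac32$ by $m-1$. Theorem~\ref{theorem:uniform} is a formula for $\kappa_2(R)$ with relative error $\OO(1/N)$ as $N\to\infty$. It shows that the new constants are optimal. The error is uniform over $1\le m<N$, which matters because a single decomposition uses all of these orders.

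Our analysis has close relatives in the study of finite sections of the inequalities of Hilbert and Hardy, where corrections of order $\log^{-2}n$ go back to de Bruijn and Wilf~\cite{dBW,Wilf}. Dimitrov, Gadjev, Nikolov and Uluchev~\cite{DGNU} give explicit bounds for the finite Hardy constant, and \v Stampach~\cite{Stampach} expands it by means of a phase built from gamma functions. Our Eq.~\eqref{eq:root} is of the same kind. Those two papers work with tridiagonal matrices. Here the matrix is pentadiagonal and has a parameter that grows with its size, so we argue with signs rather than with a characteristic polynomial. At the other end of the spectrum we meet the largest zero of a continuous Hahn polynomial. Airy asymptotics of these polynomials for fixed parameters are in~\cite{CLL}; we prove the uniform estimate that we need directly.

\section{Associated Legendre functions}

Fix an integer $m\ge1$. In terms of Jacobi polynomials, the normalized associated Legendre functions are
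\begin{equation}\label{eq:p}
p_\ell(x)=\frac{\sqrt{(\ell+\frac12)(\ell-m)!\,(\ell+m)!}}{2^m\,\ell!}(1-x^2)^{m/2}P^{(m,m)}_{\ell-m}(x),\qquad\ell\ge m.
\end{equation}
They form an orthonormal basis of $L^2(-1,1)$ and satisfy~\cite[\S\S14.2, 14.10, 14.17]{DLMF}
\begin{gather}
-\left((1-x^2)p_\ell'\right)'+\frac{m^2p_\ell}{1-x^2}=\ell(\ell+1)p_\ell,\qquad
\int_{-1}^1\frac{p_\ell^2}{1-x^2}\ud x=\frac{2\ell+1}{2m},\label{eq:legendre}\\
xp_\ell=a_\ell p_{\ell-1}+a_{\ell+1}p_{\ell+1},\qquad
(1-x^2)p_\ell'=(\ell+1)a_\ell p_{\ell-1}-\ell a_{\ell+1}p_{\ell+1},\label{eq:rec}
\end{gather}
where
\begin{equation}\label{eq:a}
a_\ell=\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}}=\frac12\sqrt{1-\frac{4m^2-1}{4\ell^2-1}}<\frac12.
\end{equation}

In the Mercator variable $t$, defined by $x=\tanh t$, the functions
\begin{equation}
h_\ell(t)=\sech t\;p_\ell(\tanh t)
\end{equation}
form an orthonormal basis of $L^2(\R)$. Up to sign, they are among the tanh-Jacobi functions of Iserles and Webb~\cite{IW}; see also Koelink~\cite{Koelink}. By Eq.~\eqref{eq:rec}, multiplication by $\tanh t$ and differentiation in $t$ are represented in this basis by tridiagonal matrices $X$ and $S$ with zero diagonals and
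\begin{equation}
X_{\ell-1,\ell}=X_{\ell,\ell-1}=a_\ell,\qquad S_{\ell-1,\ell}=-S_{\ell,\ell-1}=\ell a_\ell.
\end{equation}

\section{The banded systems of the HHD}

For $V^s=f(\theta)\cos m\varphi$ and $V^t=-g(\theta)\sin m\varphi$, Eq.~\eqref{eq:HHD} reads
\begin{equation}
\sin\theta\,V^\theta=(\sin\theta\,f'+mg)\cos m\varphi,\qquad
\sin\theta\,V^\varphi=-(mf+\sin\theta\,g')\sin m\varphi.
\end{equation}
Expanding $f$ and $g$ in $p_\ell(\cos\theta)$ for $m\le\ell<N=n+m$ produces the least-squares matrix of~\cite{MS},
\begin{equation}
M=\begin{pmatrix}A&B\\B&A\end{pmatrix},
\end{equation}
where $A,B\in\R^{(n+1)\times n}$ represent $\sin\theta\,\partial_\theta=-(1-x^2)\partial_x$ and multiplication by $m$. The matrix $M$ is orthogonally equivalent to $(A+B)\oplus(A-B)$, and the two summands differ only in the signs of rows and columns. Hence $\kappa_2(M)=\kappa_2(R)$, where $R$ is the Cholesky factor in $R^\top R=(A+B)^\top(A+B)$. We write $\sigma_1$ and $\sigma_n$ for the largest and smallest singular values of $R$.

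The matrix $A+B$ consists of the first $n$ columns of the infinite matrix $T=mI-X-S$, with the zero rows removed. Thus $R^\top R$ is the leading $n\times n$ section of $G=T^\top T$, whose nonzero entries on and above the diagonal are
\begin{equation}\label{eq:G}
G_{\ell,\ell}=m^2+(\ell+1)^2a_\ell^2+\ell^2a_{\ell+1}^2,\quad
G_{\ell,\ell+1}=-2ma_{\ell+1},\quad
G_{\ell,\ell+2}=-\ell(\ell+3)a_{\ell+1}a_{\ell+2}.
\end{equation}
In the basis $h_\ell$, the matrices $T$ and $T^\top$ represent $\mathcal T=m-\tanh t-\partial_t$ and $\mathcal T^*=m-\tanh t+\partial_t$. Multiplying out,
\begin{align}
\mathcal T^*\mathcal T&=(m-1)^2-\partial_t^2+Q,\qquad Q=2(1-\tanh t)(m-1-\tanh t),\label{eq:TT}\\
\mathcal T\mathcal T^*&=(m-1)^2-\partial_t^2+2m(1-\tanh t).\label{eq:partner}
\end{align}
These are Schr\"odinger operators of the solvable type studied by Rosen and Morse~\cite{RM}, paired as in the factorization method~\cite{IH}. We identify $c=(c_m,\ldots,c_{N-1})\in\R^n$ with its extension by zero. For $v=\sum_\ell c_\ell h_\ell$, Eq.~\eqref{eq:TT} gives
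\begin{equation}\label{eq:form}
\norm{Rc}_2^2=(m-1)^2\norm c_2^2+\norm{Sc}_2^2+\int_\R Qv^2\ud t,\qquad\abs Q\le2m(1-\tanh t).
\end{equation}

\section{On the sharp condition of the systems}

We begin with bounds that hold for every size. They are proved in Appendix~\ref{appendix:explicit}.

\begin{theorem}\label{theorem:explicit}
Let $n\ge1$. If $m=1$, then
\begin{equation}\label{eq:conjecture}
\frac2\pi\log(n+\tfrac52)<\norm{R^{-1}}_2<\frac2\pi\log(3n+\tfrac{15}2),
\end{equation}
and
\begin{equation}
\kappa_2(R)<\frac2\pi(n+\tfrac12)\log(3n+\tfrac{15}2).
\end{equation}
If $m\ge2$, then
\begin{equation}
\kappa_2(R)<\frac{n+m-\frac12}{m-\cos\frac\pi{n+1}}<\frac{n+m-\frac12}{m-1}.
\end{equation}
\end{theorem}

The formula for the condition number has two ingredients. The first is $\alpha=2.33810\ldots$, where $-\alpha$ is the largest zero of the Airy function $\operatorname{Ai}$. The second is a phase. For $0<k\le1$, put
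\begin{equation}\label{eq:parameters}
\nu=\sqrt{4m-k^2},\qquad\zeta=\frac{\nu+\ii k}2,\qquad s=\frac{m+1+\ii k}2,
\end{equation}
and define
\begin{equation}\label{eq:Phi}
\Phi_m(k)=\arg(m-1+\ii k)+\im\left[\log\Gamma(1+\ii k)-\log\Gamma(\zeta)-\log\Gamma(1+\zeta)-2\log\Gamma(s)\right].
\end{equation}
Here the argument lies in $(0,\frac\pi2]$, and $\log\Gamma$ is analytic in the right half-plane and real on the positive axis. Our main result and its corollary are proved in Appendix~\ref{appendix:uniform}.

\begin{theorem}\label{theorem:uniform}
There is an absolute constant $N_0$ such that the following holds for all $m,n\ge1$ with $N=n+m\ge N_0$. If $m\le\sqrt N$, the equation
\begin{equation}\label{eq:root}
k\log N+\Phi_m(k)=\pi
\end{equation}
has exactly one root $k_0$ in $(0,1)$. If $m>\sqrt N$, put $k_0=0$. Then
\begin{align}
\sigma_1&=N-\alpha\left(\frac{N^2-m^2}{2N}\right)^{1/3}+\OO(1),\label{eq:largest}\\
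\sigma_n&=\sqrt{(m-1)^2+k_0^2}\,\left[1+\OO(N^{-1})\right],\label{eq:smallest}
\end{align}
and consequently
\begin{equation}\label{eq:kappa}
\kappa_2(R)=\frac{N-\alpha\left(\frac{N^2-m^2}{2N}\right)^{1/3}}{\sqrt{(m-1)^2+k_0^2}}\left[1+\OO(N^{-1})\right].
\end{equation}
The implied constants are independent of $m$ and $n$.
\end{theorem}

For fixed $m$, Eq.~\eqref{eq:root} can be inverted to any order in $1/\log N$. We record the first terms, writing $\gamma$ for Euler's constant and $\psi=\Gamma'/\Gamma$.

\begin{corollary}\label{corollary}
If $m=1$, then as $n\to\infty$,
\begin{equation}
\norm{R^{-1}}_2=\frac2\pi\left(\log n+\gamma-\tfrac12\right)+\OO(\log^{-2}n),
\end{equation}
and the same formula holds for $\kappa_2(R)/n$. If $m\ge2$ is fixed, then as $n\to\infty$,
\begin{equation}
\kappa_2(R)=\frac n{m-1}\left[1-\frac{\pi^2}{2(m-1)^2(\log n+b_m)^2}+\OO_m(\log^{-4}n)\right],
\end{equation}
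where $b_m=\frac1{m-1}-\gamma-\psi(\sqrt m)-\frac1{2\sqrt m}-\psi(\frac{m+1}2)$. Moreover, the ratio of each upper bound for $\kappa_2(R)$ in Theorem~\ref{theorem:explicit} to $\kappa_2(R)$ tends to $1$ as $N\to\infty$, uniformly over the orders to which the bound applies.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{Bhatia} H.~Bhatia, G.~Norgard, V.~Pascucci, and P.-T.~Bremer. The Helmholtz--Hodge decomposition---A survey. {\em IEEE Trans. Vis. Comp. Graph.}, 19:1386--1404, 2013.

\bibitem{FaVeST} Q.~T.~Le Gia, M.~Li, and Y.~G.~Wang. FaVeST: Fast vector spherical harmonic transforms. arXiv:1908.00041, 2019.

\bibitem{Vasil} G.~Vasil, D.~Lecoanet, K.~Burns, J.~Oishi, and B.~Brown. Tensor calculus in spherical coordinates using Jacobi polynomials. Part I. arXiv:1804.10320, 2018.

\bibitem{MS} J.~Molina and R.~M.~Slevinsky. A rapid and well-conditioned algorithm for the Helmholtz--Hodge decomposition of vector fields on the sphere. arXiv:1809.04555, 2018.

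\bibitem{Swarztrauber} P.~N.~Swarztrauber. The approximation of vector functions and their derivatives on the sphere. {\em SIAM J. Numer. Anal.}, 18:191--210, 1981.

\bibitem{dBW} N.~G.~de Bruijn and H.~S.~Wilf. On Hilbert's inequality in $n$ dimensions. {\em Bull. Amer. Math. Soc.}, 68:70--73, 1962.

\bibitem{Wilf} H.~S.~Wilf. {\em Finite Sections of Some Classical Inequalities}. Springer, 1970.

\bibitem{DGNU} D.~K.~Dimitrov, I.~Gadjev, G.~Nikolov, and R.~Uluchev. Hardy's inequalities in finite dimensional Hilbert spaces. arXiv:2007.10073, 2020.

\bibitem{Stampach} F.~\v Stampach. Asymptotic spectral properties of the Hilbert $L$-matrix. arXiv:2202.04116, 2022.

\bibitem{CLL} L.-H.~Cao, Y.-T.~Li, and Y.~Lin. Asymptotic approximations of the continuous Hahn polynomials and their zeros. arXiv:1906.03521, 2019.

\bibitem{DLMF} F.~W.~J.~Olver et al., editors. {\em NIST Digital Library of Mathematical Functions}. https://dlmf.nist.gov.

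\bibitem{IW} A.~Iserles and M.~Webb. Fast computation of orthogonal systems with a skew-symmetric differentiation matrix. arXiv:1911.05583, 2019.

\bibitem{Koelink} E.~Koelink. On Jacobi and continuous Hahn polynomials. arXiv:math/9409230, 1994.

\bibitem{RM} N.~Rosen and P.~M.~Morse. On the vibrations of polyatomic molecules. {\em Phys. Rev.}, 42:210--217, 1932.

\bibitem{IH} L.~Infeld and T.~E.~Hull. The factorization method. {\em Rev. Mod. Phys.}, 23:21--68, 1951.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{theorem:explicit}}\label{appendix:explicit}

\begin{lemma}\label{lemma:basic}
For all $m,n\ge1$, we have $\sigma_1<N-\frac12$ and $\sigma_n\ge m-\cos\frac\pi{n+1}$.
\end{lemma}
\begin{proof}
Let $c\in\R^n$ be a unit vector and $p=\sum_\ell c_\ell p_\ell$. Since $p(\pm1)=0$, the integral of $pp'$ vanishes, and Eq.~\eqref{eq:legendre} gives
\[
\norm{Rc}_2^2=\int_{-1}^1\left[mp-(1-x^2)p'\right]^2\ud x\le\int_{-1}^1\frac{\left[mp-(1-x^2)p'\right]^2}{1-x^2}\ud x=\sum_\ell\ell(\ell+1)c_\ell^2\le N(N-1).
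\]
As $S$ is skew-symmetric, Eq.~\eqref{eq:a} gives
\[
\norm{Rc}_2=\norm{Tc}_2\ge c^\top Tc=m-c^\top Xc\ge m-\sum_\ell\abs{c_\ell c_{\ell+1}}\ge m-\cos\frac\pi{n+1}.\qedhere
\]
\end{proof}

In the next three lemmas, $m=1$. We write $H_j=1+\frac12+\cdots+\frac1j$. The sequence $H_j-\log(j+\frac12)$ decreases to $\gamma$, because $\frac1j<\log\frac{2j+1}{2j-1}$.

\begin{lemma}\label{lemma:ladder}
Let $\mu_\ell=\frac1{2\ell}+\frac1{2(\ell+1)}$ and $q_\ell=\frac{\ell(\ell+3)}{2(2\ell+3)}$. If $c_\ell=\sqrt{\mu_\ell}\,u_\ell$ and $u_{n+1}=u_{n+2}=0$, then
\begin{equation}
\norm c_2^2=W(u):=\sum_{\ell=1}^n\mu_\ell u_\ell^2,\qquad
\norm{Rc}_2^2=E(u):=\sum_{\ell=1}^n\left[q_\ell(u_\ell-u_{\ell+2})^2+\frac{(u_\ell-u_{\ell+1})^2}{\ell+1}\right].
\end{equation}
In particular, $\norm{R^{-1}}_2^2=\max_{u\ne0}W(u)/E(u)$.
\end{lemma}
\begin{proof}
We have $a_{\ell+1}\sqrt{\mu_\ell\mu_{\ell+1}}=\frac1{2(\ell+1)}$. Hence Eq.~\eqref{eq:G} yields
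\begin{gather*}
\sqrt{\mu_\ell\mu_{\ell+1}}\,G_{\ell,\ell+1}=-\frac1{\ell+1},\qquad\sqrt{\mu_\ell\mu_{\ell+2}}\,G_{\ell,\ell+2}=-q_\ell,\\
\mu_\ell G_{\ell,\ell}=\mu_\ell+\left(q_{\ell-2}+\frac{\ell+1}{2\ell}\right)+\left(q_\ell-\frac\ell{2(\ell+1)}\right)=q_{\ell-2}+q_\ell+\frac1\ell+\frac1{\ell+1}.
\end{gather*}
These are the entries of the matrix of $E$. This includes the rows $\ell=1,2$, since $q_{-1}=-1$ and $q_0=0$.
\end{proof}

\begin{lemma}\label{lemma:upper}
For $n\ge1$, we have $\norm{R^{-1}}_2\le\frac2\pi(H_{n+2}+\frac12)$.
\end{lemma}
\begin{proof}
Put $r_\ell=\frac1{2q_\ell}=\frac1\ell+\frac1{\ell+3}$ for $\ell\ge1$, and set $r_{-1}=1$ and $r_0=\frac{11}6$. Using $2\mu_\ell\le r_{\ell-2}$ for $\ell\ge3$ and $\frac12u_1^2\le u_2^2+(u_1-u_2)^2$, we obtain
\begin{equation}\label{eq:chains}
2W\le(u_1-u_2)^2+\sum_{\ell=1}^nr_{\ell-2}u_\ell^2,\qquad
2E\ge(u_1-u_2)^2+\sum_{\ell=1}^n\frac{(u_\ell-u_{\ell+2})^2}{r_\ell}.
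\end{equation}
Consider the indices $j,j+2,\ldots,n'$ of one parity in $\{1,\ldots,n\}$, where $j\in\{1,2\}$. Lay intervals $I_{j-2},I_j,\ldots,I_{n'}$ of lengths $r_{j-2},r_j,\ldots,r_{n'}$ from left to right so that they fill $[0,\Lambda]$. For either parity,
\[
\Lambda=H_{n'+1}+\frac12+\frac1{n'+3}<H_{n+2}+\frac12.
\]
Let $F$ be the continuous function that vanishes at $\Lambda$, is constant on $I_{j-2}$, and has slope $-\abs{u_\ell-u_{\ell+2}}/r_\ell$ on each other interval $I_\ell$. Then $F\ge\abs{u_\ell}$ on $I_{\ell-2}$. Summing over this parity and applying Wirtinger's inequality,
\[
\sum_\ell r_{\ell-2}u_\ell^2\le\int_0^\Lambda F^2\ud t\le\frac{4\Lambda^2}{\pi^2}\int_0^\Lambda(F')^2\ud t=\frac{4\Lambda^2}{\pi^2}\sum_\ell\frac{(u_\ell-u_{\ell+2})^2}{r_\ell}.
\]
Add the two parities. The lemma follows from Eq.~\eqref{eq:chains}, since $\frac2\pi(H_{n+2}+\frac12)>1$.
\end{proof}

\begin{lemma}\label{lemma:lower}
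For $n\ge11$, we have $\norm{R^{-1}}_2>\frac2\pi(H_{n+1}-\frac12)$.
\end{lemma}
\begin{proof}
Let $t_\ell=H_\ell-\frac12$, $\Lambda=t_{n+1}>2.6$ and $\omega=\frac\pi{2\Lambda}<0.61$. Take $u_\ell=F(t_\ell)$, where $F(t)=\cos\omega t$ on $[0,\Lambda]$ and $F(t)=0$ for $t>\Lambda$. We show that $E<\omega^2W$.

The interval $I_j=[t_{j-1},t_j]$, $j\ge2$, has length $1/j$. Apply the Cauchy--Schwarz inequality to every difference in $E$. Since $q_\ell(\frac1{\ell+1}+\frac1{\ell+2})=\frac12-\frac1{(\ell+1)(\ell+2)}$, also for $\ell=0$, the result is
\[
E\le\sum_{j=2}^{n+1}\left(1-\frac2{j^2-1}+\frac1{j^2}\right)\int_{I_j}(F')^2\ud t.
\]
All the weights are less than $1$, and the weight of $I_2=[\frac12,1]$ is $\frac7{12}$. On $[0,1]$ we have $\sin^2\omega t\ge(1-\frac{\omega^2}3)\omega^2t^2\ge0.87\,\omega^2t^2$. Therefore
\begin{equation}\label{eq:Ebound}
\frac E{\omega^2}\le\frac\Lambda2-0.87\,\omega^2\left(\int_0^{1/2}t^2\ud t+\frac5{12}\int_{1/2}^1t^2\ud t\right)=\frac\Lambda2-0.87\cdot\frac{47}{288}\,\omega^2<\frac\Lambda2-0.14\,\omega^2.
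\end{equation}

On the other hand,
\[
W=\frac12F(\tfrac12)^2+\sum_{j=2}^{n+1}\frac{F(t_{j-1})^2+F(t_j)^2}{2j}
\]
is a quadrature rule for $\int_0^\Lambda F^2\ud t=\Lambda/2$. As $\abs{(F^2)'}\le2\omega^2t$, its error on $[0,\frac12]$ is at most $\omega^2\int_0^{1/2}(\frac14-t^2)\ud t=\omega^2/12$. As $\abs{(F^2)''}\le2\omega^2$, the trapezoidal error on $I_j$ is at most $\omega^2/(6j^3)$. Since $\sum_{j\ge2}j^{-3}<0.21$, we get $W>\Lambda/2-0.12\,\omega^2$. Comparison with Eq.~\eqref{eq:Ebound} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:explicit}]
By Lemma~\ref{lemma:basic}, it suffices to prove Eq.~\eqref{eq:conjecture}. The upper bound follows from Lemma~\ref{lemma:upper} and
\[
H_{n+2}+\tfrac12-\log(n+\tfrac52)\le\tfrac73-\log\tfrac72<1.081<\log3.
\]
For $n\ge11$, the lower bound follows from Lemma~\ref{lemma:lower} and
\[
H_{n+1}-\tfrac12-\log(n+\tfrac32)>\gamma-\tfrac12>0.077>\log\tfrac{27}{25}\ge\log\frac{n+\frac52}{n+\frac32}.
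\]
For $n\le10$, apply Lemma~\ref{lemma:ladder} with $u_1=n+1$ and $u_\ell=n+1-\ell$ for $2\le\ell\le n$. Then $E=\frac{18}5$ if $n=1$, and $E=4\sum_{\ell=1}^{n-1}q_\ell+q_n+H_{n+1}+\frac52$ otherwise. In the following table, the rational numbers $W/E$ are rounded down and the last row is rounded up.
\begin{center}
\small
\begin{tabular}{c|cccccccccc}
$n$&1&2&3&4&5&6&7&8&9&10\\\hline
$W/E$&0.83&1.07&1.39&1.64&1.86&2.05&2.23&2.39&2.53&2.67\\
$\frac4{\pi^2}\log^2(n+\frac52)$&0.64&0.92&1.18&1.42&1.65&1.86&2.06&2.25&2.42&2.59
\end{tabular}
\end{center}
In each column $W/E$ is the larger number, as required.
\end{proof}

\section{Proof of Theorem~\ref{theorem:uniform}}\label{appendix:uniform}

In this appendix, implied constants are absolute unless a subscript indicates otherwise. The first lemma deals with $\sigma_1$, and the others with $\sigma_n$.

\begin{lemma}\label{lemma:airy}
Let $L=(N^2-m^2)/N$. Then $\sigma_1=N-\alpha(L/2)^{1/3}+\OO(1)$.
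\end{lemma}
\begin{proof}
Let $\hat S$ be the section of $S$ with indices $m,\ldots,N$. It exchanges the even and odd coordinates and is skew-symmetric, so its norm is attained on vectors supported on either parity. Choosing the parity opposite to that of $N$ shows that $\|\hat S\|_2$ is the maximum of $\norm{Sc}_2$ over unit vectors $c\in\R^n$.

Conjugation by $\operatorname{diag}(\ii^\ell)$ turns $\hat S$ into $\ii$ times a symmetric matrix with off-diagonal entries $\ell a_\ell=\frac12\sqrt{\ell^2-m^2}+\OO(1)$. Reversing the order of the indices, we find $\|\hat S\|_2=\sqrt{NL}\norm K_2+\OO(1)$. Here $K$ is symmetric and tridiagonal with indices $0,\ldots,n$, has zero diagonal, and
\[
K_{j,j+1}=\frac{\beta_j}2,\qquad\beta_j=\sqrt{\frac{(N-j)^2-m^2}{NL}}=\sqrt{1-\frac{2j}L+\frac{j^2}{NL}}.
\]
Since $\norm K_2\le1$ and $\abs Q\le4m$, Eq.~\eqref{eq:form} gives
\begin{equation}\label{eq:sigmaK}
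\sigma_1^2=m^2+NL\norm K_2^2+\OO(N).
\end{equation}
Note that $n\le L\le\min\{2n,N\}$. Hence $0\le(1-j/L)^2-\beta_j^2\le j^2/L^2$ for $0\le j\le n$. Setting $\beta_j=0$ for $j>n$ and treating $j\le L/2$ and $j>L/2$ separately, we obtain
\begin{equation}\label{eq:beta}
\beta_j\le1-\frac jL\quad(0\le j\le n),\qquad\abs{\beta_j-1+\frac jL}\le\frac{4j^2}{L^2}\quad(j\ge0).
\end{equation}
With $\delta=(2/L)^{1/3}$, we claim that
\begin{equation}\label{eq:normK}
\norm K_2=1-\tfrac12\alpha\delta^2+\OO(\delta^3).
\end{equation}
This is trivial for bounded $L$, so let $L$ be large.

For the upper bound, let $z$ be the first positive zero of the Bessel function $J_L$. This zero increases with the order, and $z=L+\alpha(L/2)^{1/3}+\OO(L^{-1/3})$~\cite[\S10.21(iv), (10.21.40)]{DLMF}. Thus $g_j=J_{L+1+j}(z)$ is positive for $j\ge0$, and $g_{-1}=0$. By Eq.~\eqref{eq:beta} and the Bessel recurrence, for $0\le j\le n$,
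\[
(Kg)_j\le\frac{L+1-j}L\cdot\frac{g_{j-1}+g_{j+1}}2=\frac{(L+1)^2-j^2}{Lz}\,g_j.
\]
As $K$ is symmetric with nonnegative entries, $\norm K_2\le(L+1)^2/(Lz)=1-\frac12\alpha\delta^2+\OO(\delta^3)$.

For the lower bound, extend $K$ by zero to all indices $j\ge0$. Take instead $g_j=\operatorname{Ai}(\tau_j-\alpha)$ with $\tau_j=(j+1)\delta$, so that again $g_{-1}=0$. By Eq.~\eqref{eq:beta}, both $\beta_j$ and, if $j\ge1$, $\beta_{j-1}$ equal $1-\frac12\delta^2\tau_j+\OO(\delta^3(1+\tau_j^2))$. Taylor's theorem, the Airy equation and the superexponential decay of $\operatorname{Ai}$ and its derivatives give
\[
\frac{g_{j-1}+g_{j+1}}2=\left[1+\tfrac12\delta^2(\tau_j-\alpha)\right]g_j+\OO(\delta^4e^{-2\tau_j}).
\]
Hence $(Kg)_j=(1-\frac12\alpha\delta^2)g_j+\OO(\delta^3e^{-\tau_j})$. Both $\sum_jg_j^2$ and $\sum_je^{-2\tau_j}$ are of exact order $1/\delta$, so $\norm{Kg}_2/\norm g_2=1-\frac12\alpha\delta^2+\OO(\delta^3)$. This proves Eq.~\eqref{eq:normK}.

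Substitution in Eq.~\eqref{eq:sigmaK} gives $\sigma_1^2=N^2-2\alpha N(L/2)^{1/3}+\OO(N)$, and we take square roots.
\end{proof}

By Lemma~\ref{lemma:basic}, we may write
\begin{equation}
\sigma_n^2=(m-1)^2+k_*^2,\qquad k_*>0.
\end{equation}
A rough estimate of $k_*$ will suffice for the high orders.

\begin{lemma}\label{lemma:rough}
For all $m,n\ge1$, we have $k_*^2=\OO(m^2/N+\log^{-2}N)$.
\end{lemma}
\begin{proof}
If $N\le100m$, then $\sigma_n^2\le G_{m,m}=m^2+\frac{m^2}{2m+3}$ gives $k_*^2\le3m\le300m^2/N$. Otherwise, put $\ell_0=\sqrt{mN}>10m$ and $\Lambda=\log(N/\ell_0)>\log10$. Let $c_\ell=\chi_\ell/\sqrt\ell$, where
\[
\chi_\ell=\sin\frac{\pi\log(N/\ell)}\Lambda\quad\text{for }\ell_0\le\ell\le N,\qquad\chi_\ell=0\quad\text{otherwise}.
\]
Then $\norm c_2^2$ is of exact order $\Lambda$. For $\ell\ge\ell_0-2$, we have $\chi_{\ell+1}-\chi_\ell=\OO(1/(\ell\Lambda))$, and Eq.~\eqref{eq:a} gives $a_\ell=\frac12+\OO(m^2/\ell^2)$ and $a_{\ell+1}-a_\ell=\OO(m^2/\ell^3)$. Thus
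\[
(Sc)_\ell=a_{\ell+1}\sqrt{\ell+1}\,\chi_{\ell+1}-\frac{\ell a_\ell}{\sqrt{\ell-1}}\,\chi_{\ell-1}=\OO\left(\frac1{\Lambda\sqrt\ell}+\frac{m^2}{\ell^{5/2}}\right)
\]
for $\ell_0-1\le\ell\le N$, and the other entries vanish. It follows that $\norm{Sc}_2^2=\OO(1/\Lambda+m^2/N^2)$. Similarly,
\[
c^\top(I-X)c=\sum_\ell a_{\ell+1}(c_{\ell+1}-c_\ell)^2+\sum_\ell(1-a_\ell-a_{\ell+1})c_\ell^2=\OO(m^2/\ell_0^2)=\OO(m/N).
\]
The integral in Eq.~\eqref{eq:form} is at most $2m\,c^\top(I-X)c$, so $k_*^2=\OO(\Lambda^{-2}+m^2/N)$. Finally, $\Lambda\ge\frac14\log N$ if $m\le\sqrt N$, and $\Lambda^{-2}<1<m^2/N$ otherwise.
\end{proof}

For the low orders, we locate $\sigma_n$ from the signs of a solution of the infinite recurrence.

\begin{lemma}\label{lemma:signs}
Let $(c_\ell)_{\ell\ge m}$ be any real sequence that satisfies $Gc=\lambda c$ row by row.
\begin{enumerate}
\item If $\lambda=\sigma_n^2$, then $c_Nc_{N+1}\le0$.
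\item If $c_N,c_{N+1}\le0$ and $c_\ell>0$ for some $\ell<N$, then $\sigma_n^2\le\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\hat c=(c_m,\ldots,c_{N-1})$, the first $n$ rows read
\begin{equation}\label{eq:boundary}
(R^\top R-\lambda I)\hat c=c_Ng+c_{N+1}\tilde g,
\end{equation}
where $g_\ell=-G_{\ell,N}$ and $\tilde g_\ell=-G_{\ell,N+1}$. By Eq.~\eqref{eq:G}, the vectors $g$ and $\tilde g$ are nonnegative and nonzero, and $R^\top R=\tau I-P$ for a large $\tau$ and an irreducible matrix $P$ with nonnegative entries. By the Perron--Frobenius theorem, $R^\top R$ has a positive eigenvector for $\sigma_n^2$. Taking its inner product with Eq.~\eqref{eq:boundary} proves the first assertion. If $\lambda<\sigma_n^2$, the Neumann series in $P$ shows that $(R^\top R-\lambda I)^{-1}$ has nonnegative entries. Then $c_N,c_{N+1}\le0$ forces $\hat c\le0$, which proves the second.
\end{proof}

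\begin{lemma}\label{lemma:solution}
For $m\ge1$ and $0<k\le\frac12$, there is a real sequence with $Gc=[(m-1)^2+k^2]c$ and
\begin{equation}\label{eq:coefficients}
\sqrt\ell\,c_\ell=\sin\left(k\log\ell+\Phi_m(k)\right)+\OO(m^2/\ell)\qquad\text{for }\ell\ge4m^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $\lambda=(m-1)^2+k^2$ and $w=e^{2t}$, and recall $\nu$, $\zeta$ and $s$ from Eq.~\eqref{eq:parameters}.

{\em Step 1: an exact solution.} By Eq.~\eqref{eq:partner}, the equation $\mathcal T\mathcal T^*y=\lambda y$ is $(1+w)(y''+k^2y)=4my$. With $y=w^{\nu/2}F$ and $\vartheta=w\partial_w$, it becomes $\vartheta(\vartheta+\nu)F+w(\vartheta+\zeta)(\vartheta+\bar\zeta)F=0$. One solution is therefore
\[
y=e^{\nu t}\,{}_2F_1(\zeta,\bar\zeta;1+\nu;-e^{2t}).
\]
The connection formula~\cite[(15.8.2)]{DLMF} gives the expansion
\[
y=\frac{2\Gamma(1+\nu)}k\im\left[\frac{\Gamma(1+\ii k)}{\Gamma(\zeta)\Gamma(1+\zeta)}e^{\ii kt}\right]+\OO_{m,k}(e^{-2t}),\qquad t\to+\infty,
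\]
which may be differentiated. Put $\eta=\Phi_m(k)+2\im\log\Gamma(s)$. Then a positive multiple $v$ of $\mathcal T^*y$ satisfies $\mathcal T^*\mathcal Tv=\lambda v$ and
\begin{equation}\label{eq:v}
v''=(Q-k^2)v,\qquad v(t)-\sin(kt+\eta)\to0\quad(t\to+\infty),\qquad v,v'\to0\quad(t\to-\infty).
\end{equation}
Define $c_\ell=\int_\R vh_\ell\ud t$. The functions $v$ and $v'$ are bounded, while $h_\ell$ and its derivatives decay exponentially. Integration by parts gives $\lambda c_\ell=\int_\R v\,\mathcal T^*\mathcal Th_\ell\ud t=(Gc)_\ell$.

{\em Step 2: a comparison function.} With $z=1/(1+w)=(1-x)/2$, let
\[
f(t)=e^{\ii kt}(1+e^{-2t})^{-\bar s}=z^{-\ii k/2}(1-z)^{(m+1)/2}.
\]
For $j=\ell-m$, Rodrigues' formula reads $j!\,z^m(1-z)^mP_j^{(m,m)}(1-2z)=\partial_z^j[z^\ell(1-z)^\ell]$. We insert it in Eq.~\eqref{eq:p}, integrate by parts $j$ times, and evaluate a beta integral. Since $s+\bar s=m+1$, the result is
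\begin{align*}
\int_\R fh_\ell\ud t&=\sqrt{(\ell+\tfrac12)\frac{(\ell+m)!}{(\ell-m)!}}\;\frac1{\ell!}\int_0^1z^{-s}\,\partial_z^j\left[z^\ell(1-z)^\ell\right]\ud z\\
&=\sqrt{(\ell+\tfrac12)\frac{(\ell+m)!}{(\ell-m)!}}\;\frac{\Gamma(\bar s)}{\Gamma(s)}\,\frac{\Gamma(\ell+1-\bar s)}{\Gamma(\ell+1+\bar s)}.
\end{align*}
For $\abs\xi\le2m\le\ell/2$,
\[
\log\Gamma(\ell+1+\xi)-\log\Gamma(\ell+1-\xi)=\int_{-\xi}^\xi\psi(\ell+1+\tau)\ud\tau=2\xi\log\ell+\OO(m^2/\ell).
\]
Taking $\xi=m$ and $\xi=\bar s$, we find that for $\ell\ge4m^2$,
\begin{equation}\label{eq:main}
\sqrt\ell\int_\R\im(e^{\ii\eta}f)\,h_\ell\ud t=\sin\left(k\log\ell+\Phi_m(k)\right)+\OO(m^2/\ell).
\end{equation}

{\em Step 3: the remainder.} Let $\rho=v-\im(e^{\ii\eta}f)$, and define $t_0$ by $e^{2t_0}=m/4$. We claim that
\begin{equation}\label{eq:remainder}
\norm{(m^2-\partial_t^2)(\rho\cosh t)}_{L^2(\R)}=\OO(m^{5/2}).
\end{equation}

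First let $t\ge t_0$. By Eq.~\eqref{eq:v},
\[
v(t)=\sin(kt+\eta)+\int_t^\infty\frac{\sin k(\tau-t)}k\,Q(\tau)v(\tau)\ud\tau.
\]
Here $\abs{Q(\tau)}\le4me^{-2\tau}$ and $\int_{t_0}^\infty4m(\tau-t_0)e^{-2\tau}\ud\tau=4$, so Gr\"onwall's inequality gives $\abs{v(t)}\le e^4$. The integral equation then shows that $v-\sin(kt+\eta)$ and its first two derivatives are $\OO(me^{-2t})$. The same is true of $f-e^{\ii kt}$, because $\bar s\log(1+e^{-2t})$ and its first two derivatives are $\OO(me^{-2t})$, and $me^{-2t}\le4$. Since $t_0\ge-\log2$, the function in Eq.~\eqref{eq:remainder} is $\OO(m^3e^{-t})$. Its norm on $[t_0,\infty)$ is therefore $\OO(m^{5/2})$.

Now let $t\le t_0$, and write $D(t)=e^{5(t-t_0)/4}$. Since $w\le m/4$,
\[
4m\ge Q=\frac{4m}{1+w}\left(1-\frac{2w}{m(1+w)}\right)\ge\frac{16}5\cdot\frac35>k^2+\left(\frac54\right)^2.
\]
The maximum principle, applied to $\abs{v(t_0)}D\pm v$, gives $\abs v\le e^4D$. By Eq.~\eqref{eq:v}, $v''$ and hence $v'$ are $\OO(mD)$. Next, $\abs f\le1$ and $(\log\abs f)'=\frac{m+1}{1+w}\ge\frac85$, so $\abs f\le D$. The function $f'/f=\ii k+2\bar s/(1+w)$ and its derivative are $\OO(m)$, so $f'=\OO(mD)$ and $f''=\OO(m^2D)$. As $\cosh t\le e^{t_0-t}\cosh t_0$ and $\cosh t_0=\OO(\sqrt m)$, the function in Eq.~\eqref{eq:remainder} is $\OO(m^{5/2}e^{(t-t_0)/4})$. This proves the claim.

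{\em Step 4: conclusion.} For $P(t)=p_\ell(\tanh t)$, Eq.~\eqref{eq:legendre} says that $(m^2-\partial_t^2)P=\ell(\ell+1)P\sech^2t$ and $\norm P_{L^2(\R)}^2=\frac{2\ell+1}{2m}$. By Step 3, $\rho\cosh t$ and its derivative vanish at $\pm\infty$. Two integrations by parts and the Cauchy--Schwarz inequality give
\[
\int_\R\rho h_\ell\ud t=\frac1{\ell(\ell+1)}\int_\R P\,(m^2-\partial_t^2)(\rho\cosh t)\ud t=\OO(m^2\ell^{-3/2}).
\]
Together with Eq.~\eqref{eq:main}, this is Eq.~\eqref{eq:coefficients}.
\end{proof}

\begin{lemma}\label{lemma:phase}
Let $\Theta(k)=k\log N+\Phi_m(k)$. Then $\Theta(0+)$ equals $\frac\pi2$ if $m=1$ and $0$ if $m\ge2$. If $N$ is sufficiently large and $m\le\sqrt N$, then
\begin{equation}\label{eq:slope}
\tfrac15\log N\le\Theta'(k)\le2\log N\qquad(0<k\le1).
\end{equation}
\end{lemma}
\begin{proof}
The limits are read from Eq.~\eqref{eq:Phi}. The derivatives of $\arg(m-1+\ii k)$ and $\log\Gamma(1+\ii k)$ are $\OO(1)$. We have $\abs\zeta=\sqrt m$, $\operatorname{Re}\zeta\ge\sqrt3/2$ and $\zeta'=\frac\ii2-\frac k{2\nu}$. Thus $\psi(\zeta)$ and $\psi(1+\zeta)$ equal $\frac12\log m+\OO(1)$, while $\psi(s)=\log m+\OO(1)$. It follows that $\Phi_m'(k)=-\frac32\log m+\OO(1)$, which implies Eq.~\eqref{eq:slope}.
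\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:uniform}]
Throughout, $N$ exceeds a sufficiently large absolute constant. For $m\le\sqrt N$, Lemma~\ref{lemma:phase} shows that the root $k_0$ exists, is unique, and satisfies
\begin{equation}\label{eq:k0}
\frac\pi{4\log N}\le k_0\le\frac{5\pi}{\log N}.
\end{equation}
Eq.~\eqref{eq:largest} is Lemma~\ref{lemma:airy}, so only Eq.~\eqref{eq:smallest} remains. Put $\varepsilon=m^2/N$.

If $\varepsilon>\log^{-2}N$, then $m\ge2$. By Lemma~\ref{lemma:rough} and Eq.~\eqref{eq:k0}, both $k_*^2$ and $k_0^2$ are $\OO(\varepsilon)=\OO((m-1)^2/N)$. This gives Eq.~\eqref{eq:smallest}.

Suppose that $\varepsilon\le\log^{-2}N$. For $0<k\le\frac12$, the sequence of Lemma~\ref{lemma:solution} satisfies
\begin{equation}\label{eq:lasttwo}
\abs{\sqrt\ell\,c_\ell-\sin\Theta(k)}\le C_0\varepsilon\qquad(\ell=N,N+1),
\end{equation}
with an absolute constant $C_0>0$. Choose $k_+\in(k_0,\frac12)$ with $\Theta(k_+)=\pi+2C_0\varepsilon$. For $k=k_+$, both $c_N$ and $c_{N+1}$ are negative. At $\ell=\lfloor N/2\rfloor$, however, Eqs.~\eqref{eq:coefficients} and~\eqref{eq:k0} give
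\[
\sqrt\ell\,c_\ell=\sin(k_+\log2)+\OO(\varepsilon)>0.
\]
The second part of Lemma~\ref{lemma:signs} yields $k_*\le k_+$. We may therefore take $k=k_*$ in Eq.~\eqref{eq:lasttwo}, and the first part of that lemma yields $\abs{\sin\Theta(k_*)}\le C_0\varepsilon$. Since $0<\Theta(k_*)\le\pi+2C_0\varepsilon$, there are two alternatives:
\[
\text{(i)}\quad\abs{\Theta(k_*)-\pi}\le2C_0\varepsilon,\qquad\qquad\text{(ii)}\quad\Theta(k_*)\le2C_0\varepsilon.
\]

We exclude (ii). It is impossible for $m=1$, where $\Theta>\frac\pi2$. For $m\ge2$, Eq.~\eqref{eq:slope} shows that (i) implies $k_*\ge1/\log N$, while (ii) implies
\begin{equation}\label{eq:toosmall}
k_*\le\frac{10C_0m^2}{N\log N}\le\frac{10C_0}{\log^3N}<\frac1{\log(N+1)}.
\end{equation}
Keep $m$ fixed and increase $N$. The hypothesis $m^2/N\le\log^{-2}N$ persists, and $k_*$ does not increase, because the matrices $R^\top R$ are nested sections of $G$. Hence (ii) at $N$ forces (ii) at $N+1$, and so at every larger degree. Eq.~\eqref{eq:toosmall} then gives $Nk_*\to0$. But Lemma~\ref{lemma:basic} gives $k_*^2\ge2(1-\cos\frac\pi{n+1})\ge4/N^2$, a contradiction.

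Thus (i) holds. By Eqs.~\eqref{eq:slope} and~\eqref{eq:k0}, $k_*=k_0[1+\OO(\varepsilon)]$, and so
\[
\frac{\abs{k_*^2-k_0^2}}{(m-1)^2+k_0^2}=\OO\left(\frac1N\cdot\frac{m^2k_0^2}{(m-1)^2+k_0^2}\right)=\OO(N^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary}]
For fixed $m$, the function $\Phi_m(k)-\Phi_m(0+)$ extends to an odd analytic function near $k=0$. The gamma functions in Eq.~\eqref{eq:Phi} contribute
\[
\psi(1)-\tfrac12\psi(\sqrt m)-\tfrac12\psi(1+\sqrt m)-\psi(\tfrac{m+1}2)
\]
to its derivative at $0$. The argument contributes $0$ if $m=1$ and $\frac1{m-1}$ otherwise. The derivative is therefore $\gamma-\frac12$ for $m=1$ and $b_m$ for $m\ge2$. By Eqs.~\eqref{eq:root} and~\eqref{eq:k0},
\[
\frac\pi{2k_0}=\log N+\gamma-\tfrac12+\OO(\log^{-2}N)\quad(m=1),\qquad
\frac\pi{k_0}=\log N+b_m+\OO_m(\log^{-2}N)\quad(m\ge2).
\]
Substitution in Theorem~\ref{theorem:uniform} gives the two expansions, and with them the last assertion for $m=1$. For $m\ge2$, Eqs.~\eqref{eq:kappa} and~\eqref{eq:k0} give $\kappa_2(R)=\frac N{m-1}[1+\OO(\log^{-2}N)]$ uniformly in $m$, which proves the rest.
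\end{proof}

\begin{remark}
\begin{enumerate}
\item For $m=1$, the amount by which $\norm{R^{-1}}_2$ exceeds the estimate $\frac2\pi\log(n+\frac52)$ of~\cite{MS} tends to $(2\gamma-1)/\pi=0.049\ldots$.
\item The relative error in Eq.~\eqref{eq:kappa} is not uniformly $o(1/N)$. For $n=1$ the condition number is $1$, while the quotient in that formula is $1-(\alpha-2+o(1))/N$.
\item Like Theorem~\ref{theorem:MS}, our results concern the least-squares matrices $M$. They do not address the change of basis that forms the right-hand sides in~\cite{MS}, nor the statistical behaviour of rounding errors observed there.
\end{enumerate}
\end{remark}

\end{document}
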